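# Decomposing monotone variational inequalities without trading outer iterations for operator evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a monotone variational inequality whose two blocks lie in compact convex sets and are coupled by $l$ linear equations. We give a deterministic decomposition method that reaches gap $\varepsilon$ in $O(l\log(1/\varepsilon))$ outer iterations, each exchanging $O(l^2)$ numbers. An $L$-Lipschitz block operator on a set of diameter $D$ is evaluated only $O(LD^2/\varepsilon+l\log(1/\varepsilon))$ times in the whole run. The first term is the optimal order for a single uncoupled block in high dimension. For smooth convex programs, a variant needs $O(l\log^2(1/\varepsilon))$ outer iterations and $O(\sqrt{LD^2/\varepsilon}+l\log^2(1/\varepsilon))$ gradients. Only exchanges and evaluations are counted; the other local computations, including integrals in at most $2l+1$ variables, are assumed exact. We also show, for $l\ge32$ and $\varepsilon\le l^{-8}$, that a deterministic alternating directions method needs $\Omega(l\log(1/\varepsilon)/\log l)$ iterations in the worst case, whatever penalty and proximal matrices it selects.

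**Key words.** variational inequality – decomposition – alternating directions method – inexact method – oracle complexity

## 1. Introduction

Let $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ be compact convex sets, and let $f$ and $g$ be monotone operators on them. We study the variational inequality (VI) of finding $(x^*,y^*)\in\Omega$ with

$$(x-x^*)^Tf(x^*)+(y-y^*)^Tg(y^*)\ge0\quad\forall (x,y)\in\Omega,\tag{1.1}$$

where $\Omega=\{(x,y)\in\mathcal X\times\mathcal Y\mid Ax+By=b\}$ and $b\in\mathbb R^l$. With a multiplier $\lambda$ for the coupling equations, write

$$z=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\qquad Q(z)=\begin{pmatrix}f(x)-A^T\lambda\\g(y)-B^T\lambda\\Ax+By-b\end{pmatrix}.$$

For a given $\Lambda>0$, accuracy is measured by the usual gap function

$$\operatorname{Gap}(\bar z)=\sup\{(\bar z-z)^TQ(z)\mid x\in\mathcal X,\ y\in\mathcal Y,\ \|\lambda\|\le\Lambda\}.\tag{1.2}$$

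If $\operatorname{Gap}(\bar z)\le\varepsilon$, then $(\bar x-x)^Tf(x)+(\bar y-y)^Tg(y)\le\varepsilon$ on $\Omega$. If moreover some solution has a multiplier of norm at most $\Lambda/2$, then $\|A\bar x+B\bar y-b\|\le2\varepsilon/\Lambda$.

The alternating directions method (ADM) of Gabay and Mercier [4] treats the blocks separately. In the form given by He, Liao, Han and Yang [6], it finds $x^{k+1}$ from the sub-VI on $\mathcal X$ with operator

$$f(x)-A^T[\lambda^k-H_k(Ax+By^k-b)]+R_k(x-x^k),\tag{1.3}$$

finds $y^{k+1}$ in the same manner, and sets

$$\lambda^{k+1}=\lambda^k-H_k(Ax^{k+1}+By^{k+1}-b).\tag{1.4}$$

They prove convergence with variable matrices and summable errors in the subproblems. They leave the choice of the matrices open, and they point to a conflict: a stronger proximal term makes each subproblem cheaper but slows the outer iteration.

There are thus two costs: the number of outer iterations, in which the blocks exchange information, and the total number of evaluations of $f$ and $g$. Known methods are good for one of them.

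The ADM needs $O(1/\varepsilon)$ outer iterations [7]. For convex programs, sliding methods [10, 11] attain the optimal number of evaluations, again with $O(1/\varepsilon)$ exchanges. Fixed inner budgets [13] and learned metrics [23] give linear or global convergence results under additional hypotheses such as strong convexity or a Polyak–Łojasiewicz inequality.

A cutting-plane method on $\lambda$ needs only $O(l\log(1/\varepsilon))$ outer iterations, and a primal solution can be recovered from its cuts [19]. However, each iteration solves the subproblems to the final accuracy. The evaluation bound is therefore that of one subproblem multiplied by a factor of order $l\log(1/\varepsilon)$. Xu [22] and Gladin et al. [5] develop this approach for smooth convex problems.

In this paper we show that the two costs need not be traded against each other. Our method has the outer iteration count of the cutting-plane approach. Up to an additive $O(l\log(1/\varepsilon))$, all its subproblems together take the same order of evaluations as the extragradient method [8, 18] takes on one uncoupled block. The constants are absolute. No strong monotonicity, error bound or rank condition is needed, and $A$, $B$ and $\Lambda$ enter only through a logarithm. We know of no earlier method with both guarantees. The result concerns exchanges and evaluations only: as for the center-of-gravity method, we assume that the auxiliary computations are exact and do not count them.

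The method combines several known ideas. Each block stores cuts and projects a fixed point onto them, as in level methods [9, 12]. The resulting distance is smoothed as in the entropic barrier [2], which Dong et al. [3] applied to outer approximations in decomposable problems. The multiplier is updated by a Newton step on a smoothed dual function, as in [15], and the output comes from an accuracy certificate [19].

The new ingredient is to smooth over the coupling variables only. The number of outer iterations then depends on $l$, and not on $n$ or $m$. Lemma 2 shows that the Pythagorean inequality behind level methods survives this smoothing without loss. Consequently, the progress made on one subproblem is retained in all later ones.

Section 2 collects the tools. Section 3 presents the method and proves the main theorem, and Section 4 accelerates it for smooth convex programs. Section 5 gives lower bounds, and Section 6 contains some concluding remarks.

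## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_H^2=v^THv$, and $P_S$ for the projection onto $S$.

**Assumption A.**

A1. $\mathcal X$ and $\mathcal Y$ are compact and convex, with diameters at most $D_X,D_Y>0$, and $\Omega\ne\emptyset$.

A2. $f$ and $g$ are monotone. There are known constants $L_f,M_f\ge0$, not both zero, such that
$$\|f(x)-f(x')\|^2\le L_f^2\|x-x'\|^2+M_f^2\quad\forall x,x'\in\mathcal X,$$
and likewise $L_g,M_g$ for $g$.

A3. A number $\Gamma\ge\varepsilon$ is known that bounds $\Lambda(\|A\|D_X+\|B\|D_Y)$, $D_X\sup_{\mathcal X}\|f\|$ and $D_Y\sup_{\mathcal Y}\|g\|$.

Lipschitz operators satisfy A2 with $M_f=0$. Bounded operators, and hence all continuous ones, satisfy it with $L_f=0$.

Fix $x^0\in\mathcal X$ and $y^0\in\mathcal Y$. Translate $x$ so that $x^0=0$. Divide the coupling equations by $\|A\|D_X+\|B\|D_Y$, if this is nonzero, and divide $f$, $g$ and $\varepsilon$ by $\Gamma$. The ratios $L_f/\varepsilon$, $M_f/\varepsilon$, $L_g/\varepsilon$ and $M_g/\varepsilon$ are unchanged. In the methods and their proofs we may therefore assume, on $\mathcal X$ and $\mathcal Y$,

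$$\|Ax\|,\ \ \|b-By\|,\ \ |f(x)^T(x-x')|,\ \ |g(y)^T(y-y')|,\ \ \Lambda,\ \ \varepsilon\ \le1.\tag{2.1}$$

The first lemma is the standard extragradient estimate.

**Lemma 1.** *Let $S\subset\mathcal X$ be nonempty, closed and convex, let $p\in\mathcal X$, and let $\gamma>0$ satisfy $\gamma L_f\le1$. Then $x^+=P_S[p-\gamma f(p)]$ satisfies*
$$f(x^+)^T(x^+-x)\le\frac{\|p-x\|^2}{2\gamma}+\frac{\gamma M_f^2}{2}\quad\forall x\in S.$$

*Proof.* The projection inequality gives
$$2\gamma f(p)^T(x^+-x)\le\|p-x\|^2-\|p-x^+\|^2-\|x^+-x\|^2.$$
By A2,
$$2\gamma(f(x^+)-f(p))^T(x^+-x)\le\|p-x^+\|^2+\gamma^2M_f^2+\|x^+-x\|^2.$$
Add the two inequalities. □

We use Prékopa's theorem [21]: integrating a log-concave function over some of its variables gives a log-concave function. We also use three facts from [14, Sect. 5]. If a real random variable $T$ has a log-concave density, mean zero and variance $\sigma^2$, then

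- $\Pr(T\ge0)\ge1/e$;
- its density is at most $1/\sigma$;
- $\Pr(|T|>t\sigma)\le e^{1-t}$ for $t\ge0$.

The first two give

$$\Pr(T\ge\sigma/10)\ge1/e-1/10.\tag{2.2}$$

For $\sigma<1$, the third gives $\mathbb E e^T\le1+\mathbb E(e^{|T|}-1-|T|)\le1+e\sigma^2/(1-\sigma)$. Hence

$$\log\mathbb Ee^T\le3\sigma^2\quad\text{if }\sigma\le1/60.\tag{2.3}$$

Finally we define the smoothed proximal subproblem. Let $\mathcal W$ be a compact convex subset of the ball of radius 5 about the origin of $\mathbb R^d$. Scale Lebesgue measure on $\mathbb R^d$ so that the unit ball has measure one, and put

$$\delta=\varepsilon/16,\qquad\kappa=\lceil d\log(5/\delta)\rceil,\qquad r=\kappa/D_X^2.\tag{2.4}$$

For a compact convex set $C\subset\mathcal X\times\mathcal W$, let $C_w=\{x\mid(x,w)\in C\}$ and

$$V_C(w)=\min_{x\in C_w}r\|x-x^0\|^2,$$

with minimizer $x_C(w)$, and $V_C(w)=+\infty$ if $C_w$ is empty. The function $V_C$ is convex and is at most $\kappa$ on its domain. Define

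$$Z_C(\xi)=\int e^{\xi^Tw-V_C(w)}\,dw,\qquad E_C(w)=\sup_\xi\{\xi^Tw-\log Z_C(\xi)\}.\tag{2.5}$$

When $Z_C>0$, let $\mu_{C,\xi}$ be the log-concave probability measure with density $e^{\xi^Tw-V_C(w)}/Z_C(\xi)$.

The value $E_C(w)$ is finite exactly when $w$ is interior to the domain of $V_C$. Indeed, at an interior point the supremum in (2.5) is that of a strictly concave function tending to $-\infty$ at infinity. At any other point, a supporting or separating direction makes it infinite. In the finite case the maximizer $\xi$ is characterized by the fact that $\mu_{C,\xi}$ has mean $w$. We then define the *center*

$$p_C(w)=\int x_C(w')\,d\mu_{C,\xi}(w').$$

By convexity, $p_C(w)\in C_w$.

Call $w$ a *core point* of $C$ if there is an $x$ such that $(x,w')\in C$ whenever $\|w'-w\|\le\delta$. Integrating over $\mathcal W$ and over this ball, respectively, we get

$$\log Z_C(0)\le\kappa,\qquad\log Z_C(\xi)\ge\xi^Tw-2\kappa\quad\text{for every core point }w.\tag{2.6}$$

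For subsets of $\mathcal Y\times\mathcal W$ the same definitions apply, with $y^0$ and $r=\kappa/D_Y^2$.

## 3. A new decomposition method and its main properties

Take $d=2l+1$ and
$$\mathcal W=\{w=(s,\lambda,h)\mid\|s\|\le2,\ \|\lambda\|\le2,\ |h|\le4\}.$$
The $x$-block stores points $x_t$ and the $y$-block stores points $y_t$, together with the operator values there. Put

$$c_t(x,\lambda)=f(x_t)^T(x_t-x)-\lambda^TAx_t,\qquad c'_t(y,\lambda)=g(y_t)^T(y_t-y)+\lambda^T(b-By_t),$$

and

$$\begin{aligned}C_1&=\{(x,w)\in\mathcal X\times\mathcal W\mid\|Ax-s\|\le\delta,\ \ c_t(x,\lambda)+h\ge6\delta\ \ \forall t\},\\C_2&=\{(y,w)\in\mathcal Y\times\mathcal W\mid\|b-By-s\|\le\delta,\ \ c'_t(y,\lambda)-h\ge6\delta\ \ \forall t\}.\end{aligned}\tag{3.1}$$

A solution of the VI satisfies $c_t+h\ge0$ and $c'_t-h\ge0$ with $s=Ax^*$ and $h=s^T\lambda^*$. Treating the product $s^T\lambda$ as a free variable $h$ makes all the cuts linear. The positive right-hand sides in (3.1) will eventually make the two systems incompatible, and a proof of their incompatibility yields an approximate solution.

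Set
$$\gamma_f=(L_f+4M_f^2/\varepsilon)^{-1},\qquad N_f=\Big\lceil\frac{8D_X^2}{\kappa\gamma_f\varepsilon}\Big\rceil,$$
and define $\gamma_g$ and $N_g$ likewise.

**The new decomposition method.** Store $x^0$ and $y^0$, set $\xi=0$, and repeat the following steps.

**Step 1 (exchange).** Compute
$$\Psi=-\log Z_{C_1}(\xi)-\log Z_{C_2}(-\xi).$$
If $\Psi>4\kappa$, go to Step 4. Otherwise exchange the means $\bar w_1,\bar w_2$ and the covariance matrices $\Sigma_1,\Sigma_2$ of $\mu_{C_1,\xi}$ and $\mu_{C_2,-\xi}$. Set
$$H=(\Sigma_1+\Sigma_2)^{-1},\qquad\rho=\|\bar w_1-\bar w_2\|_H.$$

**Step 2 (multiplier update).** If $\rho>1/10$, replace $\xi$ by
$$\xi-\frac1{60\rho}H(\bar w_1-\bar w_2)\tag{3.2}$$
and return to Step 1.

**Step 3 (inexact subproblem).** If $\rho\le1/10$, set
$$w=(s,\lambda,h)=\bar w_1-\Sigma_1H(\bar w_1-\bar w_2)=\bar w_2+\Sigma_2H(\bar w_1-\bar w_2).\tag{3.3}$$
If $h\le s^T\lambda$, let $S=\{x\in\mathcal X\mid\|Ax-s\|\le\delta\}$. The $x$-block performs the following operation $N_f$ times, stopping early if $E_{C_1}(w)$ becomes infinite:
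$$p=p_{C_1}(w),\qquad x_t=P_S[p-\gamma_ff(p)],\qquad\text{store }x_t\text{ and update }C_1.\tag{3.4}$$
If $h>s^T\lambda$, the $y$-block does the same with $C_2$, $g$, $\gamma_g$, $N_g$ and $S=\{y\in\mathcal Y\mid\|b-By-s\|\le\delta\}$. Return to Step 1.

**Step 4 (output).** The last component $\xi_h$ of $\xi$ is negative (Lemma 5). Write $\xi=|\xi_h|(\bar\lambda,\bar s,-1)$. The blocks choose probability vectors $\pi$ and $\pi'$ that minimize, respectively,
$$\max_{x\in\mathcal X,\ \|\lambda\|\le1}\Big\{\sum_t\pi_tc_t(x,\lambda)+\bar\lambda^TAx+\bar s^T\lambda\Big\}$$
and
$$\max_{y\in\mathcal Y,\ \|\lambda\|\le1}\Big\{\sum_t\pi'_tc'_t(y,\lambda)+\bar\lambda^T(By-b)-\bar s^T\lambda\Big\}.$$
Return $\bar z=(\sum_t\pi_tx_t,\ \sum_t\pi'_ty_t,\ \bar\lambda)$.

*Remark 1.* An outer iteration is one pass through Step 1. In it each block sends one number, one vector in $\mathbb R^d$ and one $d\times d$ matrix. Neither block learns the other's set, matrix or stored points. The operators are evaluated only at $x^0$, at $y^0$ and in (3.4).

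The next three lemmas hold for arbitrary compact convex sets as in Section 2. The first is the key to the evaluation bound.

**Lemma 2.** *If $C^+\subset C$ and $E_{C^+}(w)<\infty$, then*
$$E_{C^+}(w)\ge E_C(w)+r\|p_{C^+}(w)-p_C(w)\|^2.\tag{3.5}$$

*Proof.* Let $\xi$ and $\xi^+$ be the maximizers in (2.5) for $C$ and $C^+$, and let $p$ and $p^+$ be the two centers. For $a\in\mathbb R^n$ put
$$V(a,w')=r\operatorname{dist}^2(x^0+a,C_{w'}),\qquad G(a)=-\log\int e^{\xi^T(w'-w)-V(a,w')}\,dw'.$$
Since $C$ is convex, $V$ is jointly convex. By Prékopa's theorem $G$ is convex.

We have $G(0)=E_C(w)$. The squared distance is continuously differentiable in $a$, and its gradient is bounded uniformly in $w'$ for bounded $a$. Differentiation under the integral therefore gives $\nabla G(0)=2r(x^0-p)$. Thus
$$G(a)\ge E_C(w)+2ra^T(x^0-p).\tag{3.6}$$

On the domain of $V_{C^+}$ the point $x_{C^+}(w')$ lies in $C_{w'}$, so
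$$V(a,w')\le V_{C^+}(w')+2ra^T(x^0-x_{C^+}(w'))+r\|a\|^2.$$
Restrict the integral defining $G$ to this domain. With the expectation taken under $\mu_{C^+,\xi^+}$,
$$e^{-G(a)}\ge e^{-E_{C^+}(w)}\,\mathbb E\exp\Big((\xi-\xi^+)^T(w'-w)-2ra^T(x^0-x_{C^+}(w'))-r\|a\|^2\Big).$$
This measure has mean $w$, so Jensen's inequality yields
$$G(a)\le E_{C^+}(w)+2ra^T(x^0-p^+)+r\|a\|^2.\tag{3.7}$$
Combine (3.6) and (3.7) with $a=p^+-p$. □

**Lemma 3.** *Let $\mu_{C,\xi}$ have mean $\bar w$ and covariance $\Sigma$, and let $\|w-\bar w\|_{\Sigma^{-1}}\le1/10$. Then $E_C(w)<\infty$. If $C^+\subset C$ and $E_{C^+}(w)\ge E_C(w)+2$, then $Z_{C^+}(\xi)\le\frac78Z_C(\xi)$.*

*Proof.* Take expectations under $\mu_{C,\xi}$. Let $\chi=e^{V_C-V_{C^+}}\in[0,1]$, so that $\mathbb E\chi=Z_{C^+}(\xi)/Z_C(\xi)$. By (2.2), every half-space $\{w'\mid\zeta^T(w'-w)\ge0\}$ has probability at least $1/e-1/10$. Hence, for every $\zeta$,
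$$\mathbb E\big[\chi(w')e^{\zeta^T(w'-w)}\big]\ge\beta:=\frac1e-\frac1{10}-(1-\mathbb E\chi).$$
Multiply by $Z_C(\xi)e^{-\xi^Tw}$ and take the infimum over $\zeta$. This gives
$$e^{-E_{C^+}(w)}\ge\beta\,Z_C(\xi)e^{-\xi^Tw}.$$

For $C^+=C$ we have $\beta>0$, so $E_C(w)$ is finite. For the second assertion, use $Z_C(\xi)e^{-\xi^Tw}\ge e^{-E_C(w)}$ to get $\beta\le e^{-2}$. Therefore
$$1-\mathbb E\chi\ge e^{-1}-1/10-e^{-2}>1/8.\qquad□$$

**Lemma 4.** *The quantity $\Psi$ does not decrease when $C_1$ or $C_2$ shrinks. Moreover:*

(i) *If $\rho>1/10$, the update (3.2) increases $\Psi$ by at least $1/1200$.*

(ii) *If $\rho\le1/10$, then $E_{C_1}(w)$ and $E_{C_2}(w)$ are finite at the point (3.3). If the sets shrink so that one of these values rises by at least 2, then $\Psi$ rises by at least $1/8$.*

(iii) *At $\xi=0$ we have $\Psi\ge-2\kappa$. If $\Psi>4\kappa$, then $\xi^T(w_2-w_1)>0$ for all core points $w_1$ of $C_1$ and $w_2$ of $C_2$.*

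*Proof.* The first statement is clear from (2.5).

(i) The increment $\zeta$ of $\xi$ satisfies $\|\zeta\|_{\Sigma_1}^2+\|\zeta\|_{\Sigma_2}^2=1/3600$. By (2.3), $\Psi$ increases by at least
$$-\zeta^T(\bar w_1-\bar w_2)-\frac3{3600}=\frac\rho{60}-\frac1{1200}\ge\frac1{1200}.$$

(ii) By (3.3), $\|w-\bar w_1\|^2_{\Sigma_1^{-1}}+\|w-\bar w_2\|^2_{\Sigma_2^{-1}}=\rho^2$. Apply Lemma 3 and note that $\log(8/7)>1/8$.

(iii) Both claims follow from (2.6), whose second part gives $\Psi\le\xi^T(w_2-w_1)+4\kappa$. □

We can now state the main result in the original, unscaled data.

**Theorem 1.** *Under Assumption A, the method returns $\bar z$ with $\operatorname{Gap}(\bar z)\le\varepsilon$ after*
$$O\big(l\log(2\Gamma/\varepsilon)\big)$$
*outer iterations. The total number of evaluations of $f$ is*
$$O\Big(\frac{L_fD_X^2}{\varepsilon}+\frac{M_f^2D_X^2}{\varepsilon^2}+l\log\frac{2\Gamma}\varepsilon\Big),\tag{3.8}$$
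*and the same bound holds for $g$ with $L_g,M_g,D_Y$. All the implied constants are absolute.*

One more lemma is needed, to justify the output step.

**Lemma 5.** *If $\Psi>4\kappa$, then $\xi_h<0$, and the point returned by Step 4 satisfies $\operatorname{Gap}(\bar z)\le\varepsilon$.*

*Proof.* Let $x\in\mathcal X$, $y\in\mathcal Y$ and $\|\lambda\|,\|\lambda'\|\le1$. By (2.1), $|c_t(x,\lambda)|\le2$ and $|c'_t(y,\lambda')|\le2$. Moving $w$ by at most $\delta$ changes the left side of each cut in (3.1) by at most $2\delta$. Hence
$$w_1=(Ax,\lambda,h),\qquad8\delta-\min_tc_t(x,\lambda)\le h\le3,$$
is a core point of $C_1$, and
$$w_2=(b-By,\lambda',h'),\qquad-3\le h'\le\min_tc'_t(y,\lambda')-8\delta,$$
is a core point of $C_2$. Both intervals are nonempty. By Lemma 4(iii), $\xi^T(w_2-w_1)>0$.

First take $(x,y)\in\Omega$, $\lambda=\lambda'=0$, $h=3$ and $h'=-3$. This gives $\xi_h<0$.

Next, for arbitrary $x,y,\lambda,\lambda'$, take the smallest $h$ and the largest $h'$. Dividing by $|\xi_h|$ gives
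$$\Big[\min_tc_t(x,\lambda)+\bar\lambda^TAx+\bar s^T\lambda\Big]+\Big[\min_tc'_t(y,\lambda')+\bar\lambda^T(By-b)-\bar s^T\lambda'\Big]<16\delta=\varepsilon.$$
The two brackets involve disjoint variables. By the minimax theorem, their maxima are the two optimal values in Step 4, so these values sum to at most $\varepsilon$. Using the same $\lambda$ in both, we obtain
$$\sum_t\pi_tf(x_t)^T(x_t-x)+\sum_t\pi'_tg(y_t)^T(y_t-y)-\lambda^T(A\bar x+B\bar y-b)+\bar\lambda^T(Ax+By-b)\le\varepsilon.$$
By monotonicity of $f$ and $g$, the left side is at least $(\bar z-z)^TQ(z)$. □

*Proof of Theorem 1.* Consider Step 3 with $h\le s^T\lambda$. By Lemma 4(ii), $E_{C_1}(w)$ is finite at its start. In particular $w\in\mathcal W$, so $\|\lambda\|\le2$.

Suppose that $E_{C_1}(w)$ is still finite after an operation (3.4), and let $p^+$ be the new center. Then $p^+\in S$, and $(p^+,w)$ satisfies the new cut. Since $x_t\in S$,
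$$6\delta\le f(x_t)^T(x_t-p^+)-\lambda^TAx_t+h\le f(x_t)^T(x_t-p^+)+\lambda^T(s-Ax_t)\le f(x_t)^T(x_t-p^+)+2\delta.$$
We have $\gamma_fL_f\le1$ and $\gamma_fM_f^2\le4\delta$. Lemma 1 therefore gives
$$\|p^+-p\|^2\ge4\gamma_f\delta=\gamma_f\varepsilon/4.$$
By Lemma 2, the operation raises $E_{C_1}(w)$ by at least $\kappa\gamma_f\varepsilon/(4D_X^2)$. So Step 3 raises $E_{C_1}(w)$ by at least 2, or makes it infinite.

If $h>s^T\lambda$, the same argument applies to the $y$-block, because
$$\lambda^T(b-By_t)-h\le\lambda^T(b-By_t-s)\le2\delta.$$

By Lemma 4, Step 3 raises $\Psi$ by at least $1/8$, and Step 2 raises it by at least $1/1200$. Initially $\Psi\ge-2\kappa$, and the method stops once $\Psi>4\kappa$. There are thus $O(\kappa)$ outer iterations, and Step 3 is executed at most $48\kappa+1$ times. The number of evaluations of $f$ is at most
$$1+2N_f(48\kappa+1)=O\Big(\frac{D_X^2}{\gamma_f\varepsilon}+\kappa\Big).$$
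In the original data $\kappa=\lceil(2l+1)\log(80\Gamma/\varepsilon)\rceil$, which gives (3.8). Lemma 5 completes the proof. □

## 4. An accelerated method and its complexity

In this section $f=\nabla\theta_1$ and $g=\nabla\theta_2$, where $\theta_1$ and $\theta_2$ are convex. The gradients are Lipschitz, so $M_f=M_g=0$. An evaluation returns both the function value and the gradient. Let $v^*$ be the minimum of $\theta_1(x)+\theta_2(y)$ over $\Omega$.

**Theorem 2.** *In this setting, under Assumption A, a point $(\bar x,\bar y)\in\mathcal X\times\mathcal Y$ with*
$$\theta_1(\bar x)+\theta_2(\bar y)\le v^*+\varepsilon,\qquad\Lambda\|A\bar x+B\bar y-b\|\le\varepsilon$$
*can be found in $O(l\log^2(2\Gamma/\varepsilon))$ outer iterations, each exchanging $O(l^2)$ numbers. The total number of evaluations of $\theta_1$ is*
$$O\Big(\sqrt{L_fD_X^2/\varepsilon}+l\log^2(2\Gamma/\varepsilon)\Big),$$
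*and likewise for $\theta_2$. All the implied constants are absolute.*

We use the scaling (2.1). After subtracting constants, $|\theta_1|,|\theta_2|\le1$. The method is built from a test of a level $v$ with a tolerance $\eta\ge\varepsilon/4$.

For the test, take $d=l+1$ and $\mathcal W=\{(s,h)\mid\|s\|\le2,\ |h|\le2\}$. Start with $\xi=0$, $\bar x=x^0$, $\bar y=y^0$ and no stored points. Replace (3.1) by

$$\begin{aligned}C_1&=\{(x,s,h)\in\mathcal X\times\mathcal W\mid\|Ax-s\|\le\delta,\ \ \theta_1(x_t)+f(x_t)^T(x-x_t)\le h+\delta\ \ \forall t\},\\C_2&=\{(y,s,h)\in\mathcal Y\times\mathcal W\mid\|b-By-s\|\le\delta,\ \ \theta_2(y_t)+g(y_t)^T(y-y_t)\le v-h+\delta\ \ \forall t\}.\end{aligned}$$

Put $T_f=\lceil4\kappa^{-1}\sqrt{L_fD_X^2/\eta}\,\rceil$, and define $T_g$ likewise. Steps 1 and 2 are kept, except that the test stops if $\Psi>4\kappa$, including the case $\Psi=+\infty$. Step 3 is replaced by the following step, whose inner iteration is that of the accelerated level method [9].

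**Step 3′.** Let $w=(s,h)$ be given by (3.3), and suppose that $j-1$ executions of this step have been accepted. For $t=(j-1)T_f+1,\dots,jT_f$, the $x$-block does the following, with $\alpha=(2t-1)/t^2$:

1. Set $p=p_{C_1}(w)$, store the point $(1-\alpha)\bar x+\alpha p$, and update $C_1$.
2. If $E_{C_1}(w)$ has risen by at least 2 since this execution began, stop and report rejection.
3. Otherwise set $p^+=p_{C_1}(w)$ and replace $\bar x$ by $(1-\alpha)\bar x+\alpha p^+$.

The $y$-block does the same with $T_g$. If either block rejects, both restore the values that $\bar x$ and $\bar y$ had before this execution, but keep their cuts. Otherwise the execution is accepted. The test stops after $\kappa$ acceptances.

**Lemma 6.** *The test takes $O(\kappa)$ outer iterations and $O(\sqrt{L_fD_X^2/\eta}+\kappa)$ evaluations of $\theta_1$, and likewise for $\theta_2$. If it stops with $\Psi>4\kappa$, then $v^*>v$. Otherwise*
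$$\theta_1(\bar x)+\theta_2(\bar y)\le v+\eta,\qquad\|A\bar x+B\bar y-b\|\le2\delta.$$

*Proof.* By Lemma 4, each multiplier update and each rejection raises $\Psi$ by an absolute constant, and acceptances do not lower it. This gives the counts.

If $v^*\le v$ and $(x^*,y^*)$ is optimal, then $(Ax^*,\theta_1(x^*))$ is always a core point of both sets. By (2.6), $\Psi\le4\kappa$ throughout.

Now suppose that there are $\kappa$ acceptances, at the points $(s^j,h^j)$. Let $\bar x_t$ be the value of $\bar x$ after step $t$ of the accepted executions. The center $p^+$ satisfies the new cut, so smoothness and convexity give
$$\theta_1(\bar x_t)\le(1-\alpha)\theta_1(\bar x_{t-1})+\alpha(h^j+\delta)+\tfrac12L_f\alpha^2\|p^+-p\|^2.$$
Multiplying by $t^2$,
$$t^2\theta_1(\bar x_t)\le(t-1)^2\theta_1(\bar x_{t-1})+(2t-1)(h^j+\delta)+2L_f\|p^+-p\|^2.$$

By Lemma 2, the terms $\|p^+-p\|^2$ of one accepted execution sum to at most $2D_X^2/\kappa$. The weights $2t-1$ of the $j$th accepted execution sum to $(2j-1)T_f^2$. Put
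$$(\hat s,\hat h)=\kappa^{-2}\sum_{j=1}^\kappa(2j-1)(s^j,h^j).$$
Summing over $t$ gives
$$\theta_1(\bar x)\le\hat h+\delta+\frac{4L_fD_X^2}{(\kappa T_f)^2}\le\hat h+\delta+\frac\eta4.$$
Also $\bar x$ is the average of the centers $p^+$ with the same weights, so $\|A\bar x-\hat s\|\le\delta$.

Since $(\hat s,\hat h)$ does not depend on $T_f$, the $y$-block likewise satisfies $\theta_2(\bar y)\le v-\hat h+\delta+\eta/4$ and $\|b-B\bar y-\hat s\|\le\delta$. Add these bounds and use $2\delta\le\eta/2$. □

*Proof of Theorem 2.* Start with $[v_-,v_+]=[-2,4]$. While $v_+-v_->\varepsilon$, test the midpoint $v$ with $\eta=(v_+-v_-)/4$. If the test shows that $v^*>v$, set $v_-=v$. Otherwise record its point and set $v_+=v+\eta$.

Always $v_-\le v^*\le2$, and each test multiplies the width by at most $3/4$. At the end $v_+\le v^*+\varepsilon<4$. So some point has been recorded, and the last one has the required properties.

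There are $O(\log(2/\varepsilon))$ tests. Their tolerances decrease geometrically and exceed $\varepsilon/4$, so $\sum\eta^{-1/2}=O(\varepsilon^{-1/2})$. Lemma 6 now gives the bounds, after undoing the scaling. □

## 5. Lower bounds

The first term of (3.8) cannot be improved for deterministic methods in high dimension, even without coupling. This is known [16, 20], and we recall the argument for the gap (1.2).

Let $A$, $B$, $b$ and $g$ vanish, and let $\mathcal X$ be the unit ball, with $n\ge3k+2$. For orthonormal vectors $v_0,\dots,v_{2k+1}$, define a skew matrix $J$ by $Jv_j=(v_{j+1}-v_{j-1})/2$. Here $v_{-1}=v_{2k+2}=0$, and $J$ vanishes on the orthogonal complement. Put
$$x^*=\frac{v_1+v_3+\dots+v_{2k+1}}{2\sqrt{k+1}},\qquad u=\frac{v_0+v_2+\dots+v_{2k}}{\sqrt{k+1}},\qquad f(x)=LJ(x-x^*).$$
Since $Jx^*$ is a multiple of $v_0$, each $v_j$ can be chosen orthogonal to the first $j$ query points. After $k-1$ evaluations, the output $\bar x$ can thus be made orthogonal to $v_{2k+1}$. Taking $x=x^*-u/2$ in (1.2) gives $\operatorname{Gap}\ge L/(8(k+1))$.

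We turn to the outer iterations. Every exact ADM subproblem, such as (1.3), has the form

$$\text{find }x\in\mathcal X\text{ with }(x'-x)^T(f(x)+Gx+c)\ge0\quad\forall x'\in\mathcal X,\qquad G+G^T\succeq0,\tag{5.1}$$

or the corresponding form for $y$. We allow $G$ and $c$ to depend on the whole history in an arbitrary way.

Let $\mathcal F_l$ be the following class of problems:

- $n=m=l$, $A=I$, $B=-I$, $b=0$ and $\Lambda=2$;
- $\mathcal X=\mathcal Y$ is the unit ball;
- $f$ and $g$ are strongly monotone, $2l$-Lipschitz and bounded by 2 on this ball.

For this class one can take $\Gamma=8$, so Theorem 1 gives $O(l\log(1/\varepsilon))$ outer iterations.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $l\ge32$ and $\varepsilon\le l^{-8}$, and let a deterministic method attain gap at most $\varepsilon$ on every problem in $\mathcal F_l$.*

(a) *Suppose that the method accesses $f$ and $g$ only through exact solutions of subproblems (5.1). Then on some problem it solves at least*
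$$c_0\,\frac{l\,\log(1/\varepsilon)}{\log l}$$
*subproblems.*

(b) *Suppose instead that it uses at most $N$ evaluations, with $l\ge2^{14}\log(4N)$. Then on some problem its evaluations form at least*
$$c_0\Big(\frac l{\log(4N)}\Big)^{1/3}\frac{\log(1/\varepsilon)}{\log l}$$
*maximal runs of consecutive evaluations of the same operator.*

Part (b) puts no limit on what the blocks communicate. The proof uses a chain whose links belong alternately to the two blocks, as in [1], with thresholds in the spirit of [17]. Such a chain is exhausted after $O(l)$ steps. We then plant a new one in a small ball that the method has not touched.

*Proof.* **The instances.** Put $\omega=1-1/l$. Let $\varphi,\psi:\mathbb R^l\to\mathbb R^l$ be $\omega$-Lipschitz and vanish outside the ball of radius $1/4$ about the origin. Then $\|\varphi\|,\|\psi\|\le1/4$. Define
$$f(p+\varphi(p))=p-\varphi(p),\qquad g(q+\psi(q))=q-\psi(q).$$
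The maps $I+\varphi$ and $I+\psi$ are bijective. The operators $f$ and $g$ are $2l$-Lipschitz and strongly monotone with modulus $(1-\omega)/(1+\omega)\ge1/(2l)$. They are bounded by $3/2$ on the unit ball.

If $q^*=\varphi(p^*)$ and $p^*=\psi(q^*)$, then $x^*=p^*+q^*$ satisfies $\|x^*\|\le1/2$ and $f(x^*)+g(x^*)=0$. In (1.2) take $x=y=(\bar x+x^*)/2$ and $\lambda=-g(x)$. This gives
$$\operatorname{Gap}(\bar z)\ge(f(x)+g(x))^T(\bar x-x)\ge\frac{\|\bar x-x^*\|^2}{4l}.\tag{5.2}$$

A *turn* is one subproblem in (a) and one run in (b). An adversary changes $\varphi$ and $\psi$ between turns. Each point $x=p+\varphi(p)$ that is returned in (a), or queried in (b), *pins* $p$: the value $\varphi(p)$ is never changed again. The same applies to $\psi$. All past answers then remain correct; in (a) this is because (5.1) has a unique solution.

A *configuration of radius $\varrho$* consists of such maps and two points $p^*,q^*$ with these properties:

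- $\varphi\equiv q^*$ on the ball of radius $\varrho$ about $p^*$;
- $\psi\equiv p^*$ on the ball of radius $\varrho$ about $q^*$;
- neither open ball contains a pinned point of its map.

Initially $\varphi=\psi=0$ and $\varrho=1/4$. All changes take place inside the current balls.

Define an integer $k$ and a threshold $\tau$ by
$$\text{(a)}\quad k+3=\lfloor l/8\rfloor,\ \ \tau=0;\qquad\text{(b)}\quad k+3=\Big\lfloor\Big(\frac{l}{256\log(4N)}\Big)^{1/3}\Big\rfloor,\ \ \tau=\sqrt{\frac{\log(4N)}l}.$$
Put $a=1/(4\sqrt{k+3})$. In both cases
$$k\ge1,\qquad k+3\le l/8,\qquad(k+3)\tau\le a/4.\tag{5.3}$$
We claim that, from a configuration of radius $\varrho$, the adversary can answer $k$ turns and reach a configuration of radius at least $\varrho/l^2$.

**One chain.** Translate and rescale arguments and values so that $p^*=q^*=0$ and $\varrho=2$. Let
$$\Pi(p)=\min\{\|p\|,(1-\|p\|)_+\}\,\frac p{\|p\|},\qquad\Pi(0)=0.$$
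This map is nonexpansive and has norm at most $1/2$. It is the identity for $\|p\|\le1/2$ and vanishes for $\|p\|\ge1$.

For orthonormal $v_0,\dots,v_i$, define on the two balls of radius 2
$$\begin{aligned}\varphi(p)&=a\min\{1,2-\|p\|\}\,v_0+\omega^2\sum_{j<i,\ j\text{ odd}}(v_j^T\Pi(p)-\tau)_+\,v_{j+1},\\\psi(q)&=\omega^2\sum_{j<i,\ j\text{ even}}(v_j^T\Pi(q)-\tau)_+\,v_{j+1}.\end{aligned}\tag{5.4}$$
These maps are $\omega^2$-Lipschitz on the balls and vanish on their boundaries. They therefore join the old maps to give $\omega$-Lipschitz maps.

Start with $i=0$. Turns for $f$ are answered only when $i$ is even, and turns for $g$ only when $i$ is odd. Before a turn of the other kind, the adversary increases $i$ by one. Each new $v_i$ is a unit vector orthogonal to its predecessors such that
$$|v_i^T\Pi(p)|\le\tau\quad\text{for all points }p\text{ pinned so far, for either map}.\tag{5.5}$$

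Such a vector exists. Points pinned before this chain have $\Pi(p)=0$. In (a), (5.5) and orthogonality impose at most $2k+2<l$ linear conditions. In (b), take a uniformly random unit vector in the orthogonal complement of the predecessors, which has dimension at least $l/2$. It violates each of the at most $N$ conditions with probability at most $2e^{-l\tau^2}=1/(2N)$.

Increasing $i$ adds the term containing $v_i^T\Pi(\cdot)$ to the map that has received no turn since $v_i$ was chosen. By (5.5), this term vanishes at all pinned points of that map. So no pinned value changes.

After $k$ turns, increase $i$ twice more, so that $i\le k+2$. Define $a_0=a$ and $a_{j+1}=\omega^2(a_j-\tau)$. By (5.3), for $j\le i$,
$$a_j-\tau\ge\omega^{2j}a-(j+1)\tau\ge a/2.$$
The points
$$p^*=\sum_{j\le i,\ j\text{ odd}}a_jv_j,\qquad q^*=\sum_{j\le i,\ j\text{ even}}a_jv_j$$
have norm at most $1/4$ and satisfy $\varphi(p^*)=q^*$ and $\psi(q^*)=p^*$.

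Each of these sums contains one of $v_{i-1},v_i$, and both vectors were chosen after the last turn. By (5.5), every pinned point of norm at most $1/2$ is at distance at least $a/2$ from both $p^*$ and $q^*$. The other pinned points are at distance at least $1/4\ge a/2$.

**A new configuration.** On the ball of radius $a/2$ about $p^*$, replace $\varphi(p)$ by $\varphi(p^*+\Theta(p-p^*))$, where
$$\Theta(v)=\omega^{-1}\Big(\|v\|-\frac a{2l}\Big)_+\frac v{\|v\|},\qquad\Theta(0)=0.$$
Do the same with $\psi$ about $q^*$. The map $\Theta$ is $\omega^{-1}$-Lipschitz, sends the ball of radius $a/2$ into itself, and is the identity on its boundary. The new maps are therefore $\omega$-Lipschitz and keep all pinned values. They are constant on the balls of radius $a/(2l)$.

The radius has been multiplied by $a/(4l)$. By (5.3) and $l\ge32$, this factor is at least $l^{-2}$. The claim follows.

**Conclusion.** Let
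$$\nu=\Big\lfloor\frac{\log(1/\varepsilon)}{4\log l}\Big\rfloor-1\ \ge\ \frac{\log(1/\varepsilon)}{12\log l}.$$
Suppose that the method takes at most $\nu k$ turns on every problem. The adversary completes $\nu$ chains, with empty turns if necessary, and reaches a configuration of radius $\varrho\ge l^{-2\nu}/4$.

After seeing the output, it applies (5.4) once more, with $i=0$, $a=1/4$ and either $v_0$ or $-v_0$. Both instances agree with all the answers given, and their solutions are $\varrho/4$ apart. By (5.2), one of them has
$$\operatorname{Gap}(\bar z)\ge\frac{\varrho^2}{256\,l}\ge\frac{l^{-4\nu-1}}{4096}>l^{-4\nu-4}\ge\varepsilon.$$
This is a contradiction. So more than $\nu k$ turns are needed on some problem, and both bounds follow from $k\ge(k+3)/4$. □

## 6. Concluding remarks

For Lipschitz operators, Theorem 1 meets two benchmarks at once. Its evaluation count has the optimal order for one uncoupled block whenever $LD^2/\varepsilon\ge l\log(2\Gamma/\varepsilon)$. In the range of Theorem 3(a), its iteration count is within a factor $O(\log l)$ of the lower bound for any deterministic ADM, even one with exact subproblems and arbitrary matrices. The analysis also bears on the two parameter choices discussed in [6].

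**The proximal term.** Its weight $r=\kappa/D^2$ makes the whole range of the proximal term equal to $\kappa$, the bound for the volume term in (2.6). Each inexact solve then costs a fraction of order $1/\kappa$ of a full solve, and $O(\kappa)$ of them suffice. A fixed number of inner steps takes the place of a summable sequence of tolerances.

**The matrix in the multiplier update.** The update (3.2) has the form of (1.4), applied to the lifted constraint $\bar w_1=\bar w_2$. Its matrix is a multiple of the inverse of the summed covariances. It needs no summability condition, because progress is measured by $\Psi$ and not by a distance that depends on the matrix.

Our method is not a special case of (1.3)–(1.4), since the blocks keep their cuts and exchange matrices. For this wider class, Theorem 3(b) gives only the power $l^{1/3}$, and the exact dependence on $l$ remains open. We also do not know whether $O(l)$ numbers per exchange suffice, or whether the integrals can be replaced by a cheap explicit update.
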